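# Large deviations for the isotropic constant of random polytopes with vertices on an $\ell_p$-sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K_N$ be the symmetric convex hull of $N$ independent points drawn from the cone measure on the $\ell_p$-sphere of $\mathbb R^n$, where $1\le p<\infty$ is fixed, $N/n\to\infty$ and $\log N=o(n)$. We estimate $I(t)=-\log\mathbf P(L_{K_N}>t)$, where $L_{K_N}$ is the isotropic constant. For $(2\pi e)^{-1/2}<t<12^{-1/2}$, its order is $nN$ if $p=2$. For the same $t$ and $p<2$, its order is $n^{1+p/2}\log^{p/2}(N/n)$ as long as $\log(N/n)=O(n^{2/p-1})$, and a phase transition occurs beyond that range. If $p>2$, then $I(t)\ge n^2(N/n)^{\alpha_p}$ for every $t>(2\pi e)^{-1/2}$, with an explicit $\alpha_p<1$. For superpolynomial $N$, no larger exponent works for all such $t$. A main ingredient is that, on the boundary of any symmetric convex body, the lower tail of the volume radius of $K_N$ has speed exactly $nN$.

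## 1. Introduction

Random polytopes were long regarded as test cases for the hyperplane conjecture, which asserts that the isotropic constants of all convex bodies are uniformly bounded. Klartag and Kozma [KK] verified this, with high probability, for Gaussian polytopes, and Alonso-Gutiérrez [A] did so for points on the Euclidean sphere. Hörrmann, Prochno and Thäle [HPT] treated the cone measure on an $\ell_p$-sphere. For $n<N\le e^{\sqrt n}$, they bounded the isotropic constant by an absolute constant outside an event of probability
$$e^{-c_1\sqrt N}+2e^{-c_2n\log(2N/n)}.\tag{1.1}$$
Their proof separates the cases $p<2$ and $p\ge2$, although the final estimate does not depend on $p$. Prochno, Thäle and Turchi [PTT] extended the boundedness to unconditional bodies, with failure probability $c_1e^{-c_2n}$.

Klartag and Lehec [KL1] have since proved the hyperplane conjecture, so the exceptional event is empty once the constant is large enough. This says nothing about smaller constants. The aim of this paper is to find out how far (1.1) can be improved when the constant is allowed to approach its least possible value. We prove much stronger bounds and construct configurations of points which show their limits. The answer is different for $p<2$, $p=2$ and $p>2$.

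The first term in (1.1) comes from a lower bound on the volume. The standard method, due to Dafnis, Giannopoulos and Tsolomitis [DGT], places a fixed body inside the polytope. In its current form it has failure probability $\exp(-cN^{1-\beta}n^\beta)$ for fixed $\beta\in(0,1)$, see [PT]. The small-ball estimates of Paouris and Pivovarov [PP1] reach the exponent $nN$ when $N$ is proportional to $n$. We obtain this exponent for all superlinear and subexponential $N$, and show that it is optimal.

Our tools include

- a stability estimate for Urysohn's inequality, based on the slicing and thin-shell theorems,
- an estimate for the volume gained by adding a single random point, and
- extremal configurations built from cubes if $p\le2$ and from Hadamard matrices if $p>2$.

Section 2 states the results and Section 3 collects preliminaries. Section 4 bounds the probabilities from above, and Section 5 contains the constructions.

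## 2. Presentation of the results

For a convex body $K\subset\mathbb R^n$, let $\operatorname{Cov}K$ be the covariance matrix of the uniform distribution on $K$. With $B$ the Euclidean unit ball, the isotropic constant and the volume radius are
$$L_K=\frac{(\det\operatorname{Cov}K)^{1/(2n)}}{\operatorname{vol}(K)^{1/n}},\qquad \operatorname{vr}(K)=\Big(\frac{\operatorname{vol}K}{\operatorname{vol}B}\Big)^{1/n}.$$
One always has $L_K\ge L_*:=(2\pi e)^{-1/2}$. The cube has isotropic constant $12^{-1/2}$.

The cone measure of a symmetric convex body $K$ is the law of the radial projection onto $\partial K$ of a uniform point of $K$. For independent $X_1,\dots,X_N$ with this law, put $K_N=\operatorname{conv}\{\pm X_1,\dots,\pm X_N\}$. Throughout, $N=N(n)$ satisfies
$$\Lambda:=\log(N/n)\to\infty,\qquad \Lambda=o(n).\tag{2.1}$$
Let $p^*=p/(p-1)$. We put
$$\alpha_p=\frac{p^{2/p}\,\Gamma(3/p)}{\Gamma(1/p)},\qquad\qquad \kappa=n\Big(\frac\Lambda n\Big)^{p^*/2}\ \text{ if }1<p<2,\qquad \kappa=0\ \text{ if }p=1.$$
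Then $\alpha_2=1$, $\alpha_p<1$ for $p>2$, and $\alpha_p\to1/3$ as $p\to\infty$.

**Theorem 2.1.** *Fix $1\le p<\infty$, let $K$ be the unit ball $B_p^n$ of $\ell_p^n$, and assume (2.1). Write $I(t)=-\log\mathbf P(L_{K_N}>t)$. Each estimate below holds for all sufficiently large $n$, with $c,C>0$ depending only on $p$ and $t$.*

*(a) For every $t>L_*$,*
$$I(t)\ge\begin{cases}c\,n(n\Lambda)^{p/2}e^{c\kappa},&1\le p<2,\\ c\,nN,&p=2,\\ n^2(N/n)^{\alpha_p},&p>2.\end{cases}$$

*(b) For every $t\in(L_*,12^{-1/2})$,*
$$I(t)\le\begin{cases}C\,n(n\Lambda)^{p/2}e^{C\kappa},&1\le p<2,\\ C\,nN,&p=2.\end{cases}$$

*(c) Let $p>2$ and assume also that $\log N/\log n\to\infty$. For every $\alpha>\alpha_p$ there is $t=t(p,\alpha)>L_*$ such that $I(t)\le N^\alpha$.*

**Remark.** Let $p<2$ and $L_*<t<12^{-1/2}$. If $\Lambda=O(n^{2/p-1})$, then $\kappa$ is bounded and $I(t)$ has order $n^{1+p/2}\Lambda^{p/2}$. If $\Lambda/n^{2/p-1}\to\infty$, then $\log(I(t)/n^2)$ has order $\kappa\to\infty$. For $p>4/3$ this transition lies inside the range of $N$ considered in [HPT]. For $p>2$, the theorem identifies the best exponent valid for all $t>L_*$, but not the exponent for an individual $t$.

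The second result gives the optimal probability in the volume estimate of [HPT].

**Theorem 2.2.** *For every $\varepsilon\in(0,1)$ there are $c,C>0$ with the following property. If (2.1) holds and $n$ is sufficiently large, then for every symmetric convex body $K\subset\mathbb R^n$ with $\operatorname{Cov}K=\mathrm{Id}$,*
$$e^{-CnN}\le\mathbf P\big(\operatorname{vr}(K_N)\le(1-\varepsilon)\sqrt{2\Lambda}\big)\le e^{-cnN}.$$

## 3. Some preliminaries

### 3.1. General notation

We write $|x|$ for the Euclidean norm, $h_K$ for the support function and $Z$ for a standard Gaussian vector in $\mathbb R^n$. Constants $c,C$ may depend on the fixed parameters and may change from line to line. We always assume that $n$ is large in terms of these parameters and the sequence $N(n)$. Log-concave measures are probability measures with a density.

Differential entropy and relative entropy are denoted by $H(\nu)$ and $D(\nu\|\mu)$. They satisfy
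$$H(\nu)\le\tfrac12\log\det(2\pi e\operatorname{Cov}\nu),\tag{3.1}$$
$$\int F\,d\nu\le D(\nu\|\mu)+\log\int e^F\,d\mu.\tag{3.2}$$
We also have $H(Z)=\frac n2\log(2\pi e)$ and $0\le H(Z)-\log\operatorname{vol}(\sqrt nB)=O(\log n)$.

### 3.2. Entropy and covariance

We use the slicing theorem [KL1] and the thin-shell theorem [KL2]. The value $8$ is from [CK], but any absolute constant would do.

**Proposition 3.1.** *Let $X$ be a centred log-concave vector in $\mathbb R^m$ with identity covariance. Then its density is at most $C^m$, with $C$ absolute, and $\operatorname{Var}|X|^2\le8m$.*

The next proof uses Gaussian tilts, which Brazitikos and Milman [BM] used to pass from thin-shell to small-ball estimates.

**Lemma 3.2.** *For every $\delta>0$ there is $C_\delta$ such that, for every even log-concave $\mu$ on $\mathbb R^n$ and every probability measure $\nu$ with finite second moments,*
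$$\log\det\operatorname{Cov}\nu\ge\log\det\operatorname{Cov}\mu-\delta n-C_\delta D(\nu\|\mu).$$

*Proof.* First let $X$ be as in Proposition 3.1 and even. Tilt its law by $e^{-s|x|^2/2}$, let $A_s$ be the resulting covariance, and put $a(s)=m-\operatorname{tr}A_s$. Then $a'=\frac12\operatorname{Var}_s|X|^2$. The thin-shell bound for the tilted law gives
$$-(\log\det A_s)'=\tfrac12\operatorname{Cov}_s\big(\langle A_s^{-1}X,X\rangle,|X|^2\big)\le2\sqrt{m\,a'(s)}.$$
By Cauchy–Schwarz, $a(s)\le-\log\det A_s\le2\sqrt{ms\,a(s)}$, so $a(s)\le4ms$. Integrating, we get
$$\log\mathbf Ee^{-s|X-b|^2/2}\le-\frac{sm}2+s^2m\qquad(s\ge0)\tag{3.3}$$
for $b=0$. The left side is even and concave in $b$, so (3.3) holds for every $b$.

Now assume, as we may, that $\operatorname{Cov}\mu=\mathrm{Id}$ and $D=D(\nu\|\mu)<\infty$. Let $E$ be spanned by the eigenvectors of $\operatorname{Cov}\nu$ with eigenvalue below $e^{-\delta}$, and let $m=\dim E$. The marginals on $E$ satisfy $D(\nu_E\|\mu_E)\le D$. Taking $b$ to be the mean of $\nu_E$, we obtain from (3.2) and (3.3) that
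$$\tfrac12sm(1-e^{-\delta})\le D+s^2m.$$
The choice $s=(1-e^{-\delta})/4$ gives $m\le16(1-e^{-\delta})^{-2}D$.

The density bound gives $H(\nu_E)\ge-D-Cm$. Hence $\log\det\operatorname{Cov}\nu_E\ge-2D-Cm$ by (3.1). The remaining eigenvalues contribute at least $-\delta n$. ∎

### 3.3. A substitute for the mean width

A few long vertices can increase the mean width without affecting the isotropic constant. For a symmetric compact convex set $K$ we therefore use
$$w_\varepsilon(K)=\min\big\{r\ge0:\ \mathbf P(h_K(Z)\le r\sqrt n)\ge e^{-\varepsilon n}\big\}.$$
The next lemma follows Gluskin's approach [G] to volumes of polytopes.

**Lemma 3.3.** *Fix $\varepsilon,\varepsilon'\in(0,1/4]$.*

*(i) $w_{\varepsilon+\varepsilon'}(K+K')\le w_\varepsilon(K)+w_{\varepsilon'}(K')$.*

*(ii) If $|x_i|\le r\sqrt n/u_i$ and $\sum_iu_i^{-1}e^{-u_i^2/2}\le\varepsilon n/2$, then $w_\varepsilon(\operatorname{conv}\{\pm x_i\})\le r$. In particular, $N$ points of $b\sqrt nB$ give $w_\varepsilon\le b\sqrt{2\Lambda}$, and $w_\varepsilon(\sqrt nB_1^n)\le C'_\varepsilon$.*

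*(iii) If $w_\varepsilon(K)\le r$, then $\operatorname{vr}(K)\le3r$, and for every $\rho>0$ the set $K$ is covered by at most $\exp(2n(\varepsilon+r/\rho))$ translates of $\rho B$.*

*Proof.* Symmetric convex sets are nonnegatively correlated under Gaussian measure [R]. This gives (i). It also gives (ii), because $-\log\mathbf P(|Z_1|\le u)\le2u^{-1}e^{-u^2/2}$ for all $u>0$.

For (iii), note that $\mathbf P(|Z|\le\sqrt n/2)\le e^{-0.3n}$. Thus $h_K\le2r$ on a subset of the unit sphere of normalized measure at least $e^{-\varepsilon n}/2$. Polar integration and Santaló's inequality give
$$\operatorname{vol}(K+\rho B)\le2e^{\varepsilon n}(2r+\rho)^n\operatorname{vol}B.$$
Letting $\rho\to0$ proves the first claim. The second follows from the Rogers–Zong bound [RZ], by which $n^2\operatorname{vol}(K+\rho B)/\operatorname{vol}(\rho B)$ translates suffice for large $n$. ∎

### 3.4. Geometry of $\ell_p$-balls

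Let $G=(g_1,\dots,g_n)$ have independent coordinates with density proportional to $e^{-c|x|^p}$, scaled to have variance one. Then $\mathbf E|g_1|^p=R^p$, where $R=\alpha_p^{-1/2}$. Since isotropic constants are invariant under scaling, we prove Theorem 2.1 for $K=Rn^{1/p}B_p^n$.

By [SZ], the vector
$$X=Rn^{1/p}\,G/\|G\|_p\tag{3.4}$$
follows the cone measure of $K$ and is independent of $\|G\|_p$. Hence $\operatorname{Cov}X=\sigma_n^2\mathrm{Id}$, where $\sigma_n^2=R^2n^{2/p}/\mathbf E\|G\|_p^2\to1$. Also $\operatorname{Cov}K=\frac n{n+2}\sigma_n^2\mathrm{Id}$.

For $p\le2$ we use Talagrand's inequality [T]: if $\mathbf P(G\in A)\ge1/2$, then
$$\mathbf P\big(G\notin A+\sqrt uB+u^{1/p}B_p^n\big)\le2e^{-cu}\qquad(u>0).\tag{3.5}$$
Separating the coordinates of modulus above a level $T>0$ gives, again for $p\le2$,
$$u^{1/p}B_p^n\subset\sqrt{uT^{2-p}}\,B+uT^{1-p}B_1^n.\tag{3.6}$$

For $p\ge2$ we have
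$$\mathbf Ee^{\langle X,y\rangle}\le e^{\sigma_n^2|y|^2/2}.\tag{3.7}$$
Indeed, $u\mapsto e^{-u^{2/p}}$ is completely monotone, so $Z_1$ is distributed as $g_1$ times an independent factor with second moment one. By Jensen's inequality, $\mathbf Eg_1^{2j}\le\mathbf EZ_1^{2j}$. Independence in (3.4) and Jensen's inequality then give $\sigma_n^{-2j}\mathbf E\langle X,y\rangle^{2j}\le\mathbf E\langle G,y\rangle^{2j}\le\mathbf E\langle Z,y\rangle^{2j}$.

## 4. Proof of Theorem 2.1(a) and Theorem 2.2

### 4.1. The starting point

We first show that near equality in Urysohn's inequality forces a nearly minimal isotropic constant. For a related use of transport and thin-shell bounds, see [EK].

**Proposition 4.1.** *For every $t>L_*$ there is $\varepsilon>0$ such that, for large $n$, every symmetric convex body $K\subset\mathbb R^n$ with $w_\varepsilon(K)\le(1+\varepsilon)\operatorname{vr}(K)$ satisfies $L_K\le t$.*

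*Proof.* Put $r=(1+\varepsilon)\operatorname{vr}(K)$, and scale $K$ so that $r(1+\sqrt2\,\varepsilon^{1/4})=\sqrt n$. Let $\rho=\varepsilon^{-1/4}r$ and $K'=K\cap\rho B$. Since $h_{K'}$ is $\rho$-Lipschitz, Gaussian concentration gives
$$\mathbf Eh_{K'}(Z)\le r\sqrt n+\rho\sqrt{2\varepsilon n}=n.$$
By Brunn–Minkowski, the centred translate of $\rho B$ has the largest intersection with $K$. Lemma 3.3(iii) therefore gives $\operatorname{vol}K'\ge e^{-4\varepsilon^{1/4}n}\operatorname{vol}K$. With $\eta=7\varepsilon^{1/4}$, which we take to be at most $1/64$, we obtain
$$H(Z)-\eta n\le\log\operatorname{vol}K'\le\log\operatorname{vol}K\le H(Z).\tag{4.1}$$

Let $\mu_s$ have density proportional to $\mathbf 1_{K'}(x)e^{-s|x|^2/2}$, and put
$$d(s)=\frac{H(Z)-H(\mu_s)}n,\qquad m(s)=\frac1n\int|x|^2d\mu_s.$$
Let $0<s\le1$. By Caffarelli's contraction theorem [C], the Brenier map $T$ from the law of $Z$ to $\mu_s$ is $s^{-1/2}$-Lipschitz. Let $\lambda_i$ be the eigenvalues of $\nabla T(Z)$. Integration by parts and the change of variables formula give
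$$\mathbf E\sum_i\lambda_i=\mathbf E\langle T(Z),Z\rangle\le n,\qquad \mathbf E\sum_i\log\lambda_i=-n\,d(s).$$
We use the elementary inequality
$$\lambda-1-\log\lambda\ge\frac{(\lambda-1)^2}{2\max(1,\lambda)}\qquad(\lambda>0).\tag{4.2}$$
Together with the Gaussian Poincaré inequality, it yields $\mathbf E|T(Z)-Z|^2\le2n\,d(s)/\sqrt s$. Hence
$$\sqrt{m(s)}\le1+\big(2d(s)/\sqrt s\big)^{1/2}.\tag{4.3}$$

The function $n(d(s)-d(0))=D(\mu_s\|\mu_0)$ is nondecreasing. It is at most $-\log\int e^{-s|x|^2/2}d\mu_0=\frac n2\int_0^sm(u)\,du$. Thus (4.1) and (4.3) imply
$$d(s)\le\eta+\int_0^s\Big(1+\frac{2d(u)}{\sqrt u}\Big)du\le\eta+s+4\sqrt s\,d(s).$$
At $s=\eta$ this gives $d(\eta)\le4\eta$, and then $\sqrt{m(\eta)}\le1+3\eta^{1/4}$.

By (4.1), the relative entropy of $\mu_\eta$ with respect to the uniform distribution on $K$ is at most $4\eta n$. Since $\det\operatorname{Cov}\mu_\eta\le m(\eta)^n$, Lemma 3.2 and (4.1) give
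$$\log(L_K/L_*)\le3\eta^{1/4}+\delta/2+2C_\delta\eta+\eta.$$
Choose first $\delta$ and then $\varepsilon$ small. ∎

It remains to bound $\operatorname{vr}(K_N)$ from below (Step 1) and $w_\varepsilon(K_N)$ from above (Step 2).

### 4.2. Step 1

Let $q=q(n)\to\infty$ with $q=o(n)$. For log-concave $\nu$, let $M_q(\nu)$ be the set of points $x$ such that every closed half-space containing $x$ has measure at least $e^{-q}$. This set is compact and convex.

We estimate its volume by the logarithmic Laplace transform, as in [KM]. The comparison of half-space measures with the Cramér transform at the end of the proof is a version of an inequality in [BC].

**Lemma 4.2.** *Uniformly over even log-concave $\nu$ on $\mathbb R^n$,*
$$\operatorname{vr}(M_q(\nu))\ge(1-o(1))\sqrt{2q}\,(\det\operatorname{Cov}\nu)^{1/(2n)}.$$

*Proof.* Assume $\operatorname{Cov}\nu=\mathrm{Id}$ and fix a small $\delta>0$. Let $\nu_0$ be $\nu$ conditioned on $\{|x|^2\le(1+\delta)n\}$, a set of measure at least $\delta/2$. Define
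$$\varphi(\theta)=\log\int e^{\langle\theta,x\rangle}d\nu_0,\qquad d\nu_\theta=e^{\langle\theta,x\rangle-\varphi(\theta)}d\nu_0,\qquad D_\theta=\langle\theta,\nabla\varphi(\theta)\rangle-\varphi(\theta).$$
Then $\varphi\ge0$ and $D(\nu_\theta\|\nu)\le D_\theta+\log(2/\delta)$. The measure $\nu_\theta$ has mean $\nabla\varphi(\theta)$ and covariance $\nabla^2\varphi(\theta)$. The bound on its support and Lemma 3.2 give
$$\Delta\varphi\le(1+\delta)n,\qquad\log\det\nabla^2\varphi(\theta)\ge-2\delta n-C_\delta D_\theta.\tag{4.4}$$

Put $s=2(1-10\delta)q/n$. For $u\le s$, integration by parts gives
$$\mathbf ED_{\sqrt uZ}=u\,\mathbf E\Delta\varphi(\sqrt uZ)-\mathbf E\varphi(\sqrt uZ)\le2q=o(n).$$
Since $\operatorname{tr}A\ge n+\log\det A$ for positive definite $A$, (4.4) implies $\mathbf E\Delta\varphi(\sqrt uZ)\ge(1-3\delta)n$. The heat equation then gives $\mathbf E\varphi(\sqrt sZ)\ge(1-3\delta)sn/2$. Substituting back,
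$$\mathbf ED_{\sqrt sZ}\le(1+5\delta)sn/2\le(1-5\delta)q.$$

Let $\Theta=\{\theta:D_\theta\le(1-2\delta)q\}$. By Markov's inequality, $\mathbf P(\sqrt sZ\in\Theta)\ge3\delta$. As $|Z|^2\ge(1-\delta)n$ with probability tending to one,
$$\operatorname{vol}\Theta\ge\delta(2\pi s)^{n/2}e^{(1-\delta)n/2}.$$
The map $\nabla\varphi$ is injective, and by (4.4) its Jacobian on $\Theta$ is at least $e^{-3\delta n}$. Hence $\operatorname{vr}(\nabla\varphi(\Theta))\ge e^{-4\delta}\sqrt{sn}$.

Since $\delta$ is arbitrary, it suffices to show that $\nabla\varphi(\Theta)\subset M_q(\nu)$. For $y\ne0$, the function $\psi(a)=-\log\nu(\langle\cdot,y\rangle\ge a)$ is convex. Under $\nu$, the variable $\psi(\langle\cdot,y\rangle)$ is standard exponential. For $\theta\in\Theta$, Jensen's inequality and (3.2) therefore give
$$(1-\delta)\,\psi(\langle\nabla\varphi(\theta),y\rangle)\le D(\nu_\theta\|\nu)+\log(1/\delta)\le(1-\delta)q,$$
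as required. ∎

The next lemma is the source of the speed $nN$. As long as the polytope is too small, each new point enlarges it, except with probability $e^{-cn}$.

**Lemma 4.3.** *For every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. Let $\mu$ be even and log-concave with identity covariance, and let $P$ be a symmetric polytope with $0<\operatorname{vr}(P)\le(1-\varepsilon)\sqrt{2q}$. Then*
$$A=\Big\{x:\ \operatorname{vol}\operatorname{conv}(P\cup\{x\})\le\Big(1+\frac\varepsilon4e^{-q}\Big)\operatorname{vol}P\Big\}$$
*satisfies $\mu(A)\le e^{-cn}$.*

*Proof.* For a facet $F$ of $P$, let $\langle\cdot,y_F\rangle=1$ be its equation, and put $\pi_F=\operatorname{vol}\operatorname{conv}(F\cup\{0\})/\operatorname{vol}P$. Summing the pyramids over the facets visible from $x$ gives
$$\frac{\operatorname{vol}\operatorname{conv}(P\cup\{x\})}{\operatorname{vol}P}-1=\sum_F\pi_F(\langle x,y_F\rangle-1)_+.$$
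Thus $A$, an illumination body of $P$, is symmetric and convex.

Suppose that $\mu(A)>e^{-cn}$. Then $\nu=\mu(\cdot\mid A)$ is even and log-concave, and $D(\nu\|\mu)<cn$. For small $c$, Lemmas 3.2 and 4.2 show that $M=M_q(\nu)$ satisfies
$$\operatorname{vr}(M)\ge(1-\varepsilon/2)\sqrt{2q}\ge(1+\varepsilon/2)\operatorname{vr}(P).$$
Each half-space $\{\langle\cdot,y_F\rangle\ge h_M(y_F)\}$ has $\nu$-measure at least $e^{-q}$. Minkowski's first inequality states that $\sum_F\pi_Fh_M(y_F)\ge\operatorname{vr}(M)/\operatorname{vr}(P)$. Therefore
$$\frac\varepsilon4e^{-q}\ge\sum_F\pi_F\int(\langle x,y_F\rangle-1)_+\,d\nu\ge e^{-q}\Big(\sum_F\pi_Fh_M(y_F)-1\Big)\ge\frac\varepsilon2e^{-q},$$
a contradiction. ∎

*Proof of Theorem 2.2.* We use the coupling of [HPT]. Let $X_i$ be the radial projection of a uniform point $Y_i\in K$. Then $K_N\supset P_N$, where $P_i=\operatorname{conv}\{\pm Y_1,\dots,\pm Y_i\}$.

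We first claim that, for an absolute constant $c_0>0$,
$$\mathbf P(\operatorname{vr}(P_{2n})\le c_0)\le e^{-n^2}.\tag{4.5}$$
Among bodies $K$ of given volume, the centred ball makes $\operatorname{vol}P_{2n}$ stochastically smallest [PP2]. By Proposition 3.1 and (3.1), this ball has radius of order $\sqrt n$. Its uniform density is therefore at most $C^n$ times the standard Gaussian density. At the cost of a factor $C^{2n^2}$, we may thus take the $Y_i$ to be the columns of an $n\times2n$ standard Gaussian matrix $A$.

The Cauchy–Binet formula gives $\operatorname{vol}P_{2n}\ge\det(AA^{\mathsf T})^{1/2}/n!$. The determinant is a product of independent $\chi^2$ variables with $n+1,\dots,2n$ degrees of freedom, so $\mathbf E\det(AA^{\mathsf T})^{-n/4}\le(C/n)^{n^2/4}$. Markov's inequality bounds the Gaussian probability by $(Cc_0)^{n^2/2}$. This proves (4.5) for small $c_0$.

Applying (4.5) to disjoint groups of points, we get $\operatorname{vr}(P_{\lceil N/2\rceil})>c_0$ except with probability $e^{-nN/5}$. Put $q=(1-\varepsilon)\Lambda$, so that $(1-\varepsilon)\sqrt{2\Lambda}\le(1-\varepsilon/2)\sqrt{2q}$. Call an index $i>\lceil N/2\rceil$ *bad* if
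$$0<\operatorname{vr}(P_{i-1})\le(1-\varepsilon)\sqrt{2\Lambda}\quad\text{and}\quad\operatorname{vol}P_i\le\Big(1+\frac\varepsilon8e^{-q}\Big)\operatorname{vol}P_{i-1}.$$
By Lemma 4.3, each index is bad with conditional probability at most $e^{-cn}$, given the earlier points.

Suppose that $\operatorname{vr}(P_{\lceil N/2\rceil})>c_0$ and $\operatorname{vr}(P_N)\le(1-\varepsilon)\sqrt{2\Lambda}$. Then the number of indices $i>\lceil N/2\rceil$ that are not bad is at most $Cne^q\log\Lambda=o(N)$. So at least $N/4$ indices are bad, which has probability at most $2^Ne^{-cnN/4}$. The upper bound follows.

For the lower bound, let $\eta=(1-\varepsilon)/4$. Since $\mathbf E|X_1|^2=n+2$, the ball $2\sqrt nB$ has cone measure at least $1/2$. By covering it, we find a ball $z+\eta\sqrt nB$ with $|z|\le2\sqrt n$ and cone measure at least $(\eta/5)^n/2$. All the $X_i$ lie in this ball with probability at least $e^{-CnN}$. In that case $K_N\subset[-z,z]+\operatorname{conv}\{\pm(X_i-z)\}$, and Lemma 3.3 gives
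$$\operatorname{vr}(K_N)\le3w_{1/4}(K_N)\le3(1+\eta\sqrt{2\Lambda})\le(1-\varepsilon)\sqrt{2\Lambda}.\qquad∎$$

We return to $K=Rn^{1/p}B_p^n$. By Proposition 4.1 and Theorem 2.2, for every $t>L_*$ there are $\varepsilon\in(0,1/4]$ and $c>0$ such that
$$\mathbf P(L_{K_N}>t)\le e^{-cnN}+\mathbf P\big(w_\varepsilon(K_N)>(1+\varepsilon)\sqrt{2\Lambda}\big).\tag{4.6}$$

### 4.3. Step 2 for $2\le p<\infty$

For $p=2$, the last event in (4.6) is empty by Lemma 3.3(ii).

Let $p>2$. Always $|X_i|\le R\sqrt n$. Call $X_i$ *long* if $|X_i|>(1+\varepsilon)\sqrt n$. By (3.4) and Chernoff's inequality, this has probability at most $e^{-cn}$.

Put $\alpha=(1+\varepsilon)^2\alpha_p$ and $M=\lceil ne^{\alpha\Lambda}\rceil$. There are fewer than $M$ long points, except with probability $(Ne^{-cn})^M\le e^{-cnM/2}$. In that case apply Lemma 3.3(ii) with $r=(1+\varepsilon)\sqrt{2\Lambda}$. We may take $u_i=\sqrt{2\alpha\Lambda}$ for long points and $u_i=\sqrt{2\Lambda}$ for the others. The sum in that lemma is at most
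$$\frac{Me^{-\alpha\Lambda}}{\sqrt{2\alpha\Lambda}}+\frac{Ne^{-\Lambda}}{\sqrt{2\Lambda}}=o(n).$$
Hence $w_\varepsilon(K_N)\le r$. Since $\alpha_p<\min(\alpha,1)$, part (a) for $p>2$ follows from (4.6).

### 4.4. Step 2 for $1\le p<2$

Fix $\eta\in(0,1/2]$ and put
$$U_i=\min\{\|X_i-x\|_p^p:\ |x|\le(1+\eta)\sqrt n\}.$$
Then $U_i\le R^pn\le n$. The factor multiplying $G$ in (3.4) is at most $1+\eta/4$, except with probability $e^{-cn}$. Applying (3.5) to $A=(1+\eta/4)\sqrt nB$ gives $\mathbf P(U_i>4u)\le2e^{-cu}+e^{-cn}$ for $u\le\eta^2n/16$. Since $U_i\le n$, there is $c_1>0$ with
$$\mathbf P(U_i>u)\le3e^{-2c_1u}\qquad\text{for all }u\ge0.$$

Let $u_0=\eta^2n^{p/2}\Lambda^{1-p/2}$. By (2.1), $u_0/\log N\to\infty$. Using (3.6) with $T=\sqrt{n/\Lambda}$, we obtain
$$\mathbf P(U_i>u_0)\le\frac1N,\qquad U_i\le u_0\ \Longrightarrow\ X_i\in(1+2\eta)\sqrt nB+\eta\sqrt{n\Lambda}\,B_1^n.\tag{4.7}$$
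Moreover, $\mathbf E\exp(c_1U_i\mathbf 1_{\{U_i>u_0\}})\le1+6e^{-c_1u_0}\le1+1/N$. For $\theta\in(0,1/2]$, it follows that
$$\sum_{i:\,U_i>u_0}U_i\le S:=\theta\,n(n\Lambda)^{p/2}e^{\theta\kappa}\tag{4.8}$$
except with probability $e^{1-c_1S}$.

Assume (4.8). We claim that, for small $\theta$, there are vectors $y_i$, indexed by those $i$ with $U_i>u_0$, such that
$$X_i-y_i\in(1+\eta)\sqrt nB+\eta\sqrt{n\Lambda}\,B_1^n,\qquad w_{\varepsilon/3}(\operatorname{conv}\{\pm y_i\})\le\eta\sqrt\Lambda.\tag{4.9}$$
We verify the condition of Lemma 3.3(ii) with $r=\eta\sqrt\Lambda$.

If $\kappa\le1$, let $y_i$ be the difference $X_i-x$ that defines $U_i$. Then $|y_i|\le U_i^{1/p}$, so we may take $u_i=\eta\sqrt{n\Lambda}\,U_i^{-1/p}$. Since $u^{-1}e^{-u^2/2}\le u^{-p}$, the sum in the lemma is at most $2\theta\eta^{-p}n$.

If $\kappa>1$, then $p>1$. Split that difference by (3.6), choosing $T$ so that $nT^{1-p}=\eta\sqrt{n\Lambda}$, and let $y_i$ be its Euclidean part. Then $|y_i|^2\le U_iT^{2-p}$. With $c_2=\eta^{p^*}$, we may take
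$$u_i^2=\frac{\eta^2n\Lambda}{U_iT^{2-p}}=\frac{c_2\kappa n}{U_i}\ge c_2\kappa.$$
We have $u^{-1}e^{-u^2/2}\le u^{-2}e^{-u^2/4}$ and $(n\Lambda)^{p/2}=n\kappa^{p-1}$. For $\theta\le c_2/4$, the sum is therefore at most
$$\frac{S}{c_2\kappa n}e^{-c_2\kappa/4}\le\frac{\theta n}{c_2}.$$
In both cases (4.9) holds for small $\theta$.

By (4.7), (4.9) and Lemma 3.3,
$$w_\varepsilon(K_N)\le(1+2\eta)\sqrt{2\Lambda}+C'_{\varepsilon/3}\,\eta\sqrt\Lambda+\eta\sqrt\Lambda.$$
This is at most $(1+\varepsilon)\sqrt{2\Lambda}$ if $\eta$ was chosen small. Finally, $\kappa\le\Lambda$ implies $S\le nN$. So (4.6) completes the proof of Theorem 2.1(a). ∎

## 5. Proof of Theorem 2.1(b) and (c)

### 5.1. The construction for $1\le p\le2$

We make $K_N$ imitate a convex hull of cubes in orthogonal subspaces. Given $k\le n$, divide the coordinates into $\lfloor n/k\rfloor$ blocks of sizes $k_j\in[k,2k)$. Let $\mathcal V$ consist of the vectors with entries $\pm1$ on one block and zeros elsewhere, so that $|\mathcal V|\le n4^k$. Multiplying those on block $j$ by $a_j>0$ gives the vertices of
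$$P=\Big\{x:\ \sum_j\|x^{(j)}\|_\infty/a_j\le1\Big\}.$$

The function $e^{-\|x\|_P}$ has integral $n!\operatorname{vol}P$ and, after normalization, covariance $(n+1)(n+2)\operatorname{Cov}P$. It factorizes over the blocks, and the same identities apply to each factor. Hence
$$L_P=\frac1{\sqrt{12}\,\omega_n}\prod_j\omega_{k_j}^{k_j/n},\qquad\omega_k=\frac{\sqrt{(k+1)(k+2)}}{(k!)^{1/k}}\xrightarrow[k\to\infty]{}e.\tag{5.1}$$

**Lemma 5.1.** *For every $t<12^{-1/2}$ there are $k_0,A\ge1$ with the following property. Let $k\ge k_0$, $b>0$, and $a_j\ge Ab\sqrt{n\Lambda}/k$ for all $j$. Suppose that $P=\operatorname{conv}\{\pm m_1,\dots,\pm m_N\}$, and that $\xi_1,\dots,\xi_N$ are independent centred vectors with values in $b(\sqrt nB+\sqrt{n\Lambda}\,B_1^n)$. Then $P'=\operatorname{conv}\{\pm(m_i+\xi_i)\}$ satisfies $L_{P'}>t$ with probability at least $e^{-n}$.*

*Proof.* Fix $t'\in(t,12^{-1/2})$. By (5.1), we can choose $k_0$ so that $L_P\ge t'$. Let $\varepsilon>0$ be small.

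By Lemma 3.3, $Q=\operatorname{conv}\{\pm\xi_i\}$ is covered by $e^{4\varepsilon n}$ balls of radius $Cb\sqrt\Lambda$, where $C$ depends only on $\varepsilon$. On the other hand, $P\supset Ab\sqrt{\Lambda/n}\,B_\infty^n$. Rounding coordinates towards zero shows that $\theta\sqrt nB$ is covered by the cubes $z+B_\infty^n$ with $z\in\mathbb Z^n$ and $\|z\|_1\le\theta^2n$. For small $\theta$ there are at most $e^{\varepsilon n}$ such cubes. Thus, for large $A$, each of our balls is covered by $e^{\varepsilon n}$ translates of $\varepsilon P$.

Consequently $P'\subset P+Q$ is always covered by $e^{5\varepsilon n}$ translates of $(1+\varepsilon)P$. In particular, $\operatorname{vol}P'\le e^{6\varepsilon n}\operatorname{vol}P$.

The volume of a convex hull is a convex function of time when its generating points move at constant speeds parallel to one line [RS]. So $\operatorname{vol}P'$ is convex in each $\xi_i$, and Jensen's inequality gives $\mathbf E\operatorname{vol}P'\ge\operatorname{vol}P$. Therefore
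$$\mathbf P\big(\operatorname{vol}P'\ge\tfrac12\operatorname{vol}P\big)\ge\tfrac12e^{-6\varepsilon n}\ge e^{-n}.$$

On this event, partition $P'$ into at most $e^{5\varepsilon n}$ cells $E_z$, each inside a translate of $(1+\varepsilon)P$. Put $\pi_z=\operatorname{vol}E_z/\operatorname{vol}P'$, ignoring null cells. The uniform law on $E_z$ has relative entropy at most $\varepsilon n+\log(2/\pi_z)$ with respect to the uniform law on that translate. The average of these bounds with weights $\pi_z$ is at most $7\varepsilon n$.

We have $\operatorname{Cov}P'\succeq\sum_z\pi_z\operatorname{Cov}E_z$. Concavity of $\log\det$ and Lemma 3.2 give
$$\log\det\operatorname{Cov}P'\ge\log\det\operatorname{Cov}P-\delta n-7C_\delta\varepsilon n.$$
Hence $L_{P'}\ge t'\exp(-\delta/2-4C_\delta\varepsilon-6\varepsilon)$. This exceeds $t$ if first $\delta$ and then $\varepsilon$ are small. ∎

*Proof of (b) for $p=2$.* Let $k=\lfloor\Lambda/2\rfloor$, so that $|\mathcal V|\le N$, and let $\eta=1/(10A)$. Assign a vector $v\in\mathcal V$ to each index $i$, using every $v$ at least once. Condition $X_i$ to lie within distance $\eta\sqrt n$ of $\sqrt n\,v/|v|$. Each such cap has measure at least $(\eta/3)^n$.

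By symmetry, the conditional mean of $X_i$ is $a_jv$, where $a_j$ depends only on the block of $v$ and $a_j\ge(1-\eta)\sqrt{n/(2k)}$. The deviation from this mean has length at most $2\eta\sqrt n$. Lemma 5.1 applies with $b=2\eta$ and gives
$$\mathbf P(L_{K_N}>t)\ge(\eta/3)^{nN}e^{-n}.\qquad∎$$

*Proof of (b) for $p<2$.* Put $k=\lceil k_0+A'\kappa\rceil$ with a large constant $A'$, and let $s=3A\sqrt{n\Lambda}/k$. Since $\kappa=o(\Lambda)$, we have $k=o(\Lambda)$, $|\mathcal V|\le N$ and $s\ge1$. Also
$$ks^p=(3A)^p(n\Lambda)^{p/2}k^{1-p}.$$
This is $o(n)$ for $p=1$, and it equals $(3A)^pn(\kappa/k)^{p-1}$ for $p>1$. We can thus choose $A'$ so that $8ks^p\le R^pn/2$.

For $v\in\mathcal V$, let $E_v$ be the set of $x$ such that $s\le v_lx_l\le s+1$ on the block of $v$, and the other coordinates have Euclidean norm at most $2\sqrt n$. By (3.4), any $m<n$ coordinates of $X$ have the joint density
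$$\frac{\Gamma(n/p)}{\Gamma((n-m)/p)\,\big(2\Gamma(1+1/p)Rn^{1/p}\big)^m}\Big(1-\frac{\|x\|_p^p}{R^pn}\Big)_+^{(n-m)/p-1}.$$
For $m=k_j=o(n)$ the prefactor is at least $c^m$, and $\|x\|_p^p\le8ks^p$ on the box defining $E_v$. Given these coordinates, the others follow the cone measure of a smaller sphere. Their squared Euclidean norm has mean at most $(1+o(1))n$. Markov's inequality now gives
$$\mathbf P(X\in E_v)\ge e^{-Cks^p}\ge e^{-C(n\Lambda)^{p/2}}.$$

For each $v$, condition one of the points to lie in $E_v$. By symmetry its mean is $a_jv$ with $a_j\in[s,s+1]$, and its deviation from the mean has length at most $3\sqrt n$. Condition every other point to lie in the symmetric set $2\sqrt nB+\sqrt{n\Lambda}\,B_1^n$, which has measure at least $1-1/N$ by (4.7). Lemma 5.1 applies with $b=3$ and gives
$$\mathbf P(L_{K_N}>t)\ge\exp\big(-Cn4^k(n\Lambda)^{p/2}\big)\,(1-1/N)^N\,e^{-n}.$$
Since $4^k\le Ce^{C\kappa}$, this is the required bound. ∎

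### 5.2. The construction for $2<p<\infty$

Here we prescribe only a vanishing fraction of the points, and the polytope they span is only slightly larger than the typical one. We therefore need a finer way to detect a large isotropic constant. It is based on Knothe's triangular transport map.

**Lemma 5.2.** *Let $W$ be a non-Gaussian random variable with density $e^{-V}$, where $V$ is even and smooth and $V''$ lies between two positive constants. There are $\varepsilon_0>0$ and $t>L_*$, independent of $n$, with the following property. If $Y\in\mathbb R^n$ has independent coordinates distributed as $V'(W)$, then every convex body $Q\subset\mathbb R^n$ with*
$$\mathbf Eh_Q(Y)\le(1+\varepsilon_0)n,\qquad\log\operatorname{vol}Q\ge n(H(W)-\varepsilon_0)$$
*satisfies $L_Q>t$.*

*Proof.* For a law $\nu$ on $\mathbb R$, put $\mathcal G(\nu)=\frac12\log(2\pi e\operatorname{Var}\nu)-H(\nu)\ge0$. Then $\mathcal G(W)>0$. If $\nu$ is log-concave with compact support, let $T$ be the increasing map with $T(W)\sim\nu$, and put
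$$d(\nu)=\mathbf E\big[T'(W)-1-\log T'(W)\big]=\mathbf E[T(W)V'(W)]-1-H(\nu)+H(W).$$

Suppose that $d(\nu_j)\to0$. By (4.2), $\mathbf E|T_j'(W)-1|\to0$, so $T_j-T_j(0)$ converges pointwise to the identity. Apply Fatou's lemma to $(T_j(W)-T_j(W'))^2$, with $W'$ an independent copy of $W$. This gives $\liminf\operatorname{Var}\nu_j\ge\operatorname{Var}W$. Also $H(\nu_j)\le H(W)+\log\mathbf ET_j'(W)\to H(W)$. Thus $\liminf\mathcal G(\nu_j)\ge\mathcal G(W)$. Since $\mathcal G\ge0$, there is $d_0>0$ such that, for all such $\nu$,
$$\mathcal G(\nu)\ge\tfrac12\mathcal G(W)\big(1-d(\nu)/d_0\big).\tag{5.2}$$

Let $\xi$ be uniform on $Q$, and let $\nu_l$ be the conditional law of $\xi_l$ given $\xi_1,\dots,\xi_{l-1}$. Generate these coordinates successively as increasing functions of independent copies $W_l$ of $W$, and put $Y_l=V'(W_l)$. Since $\sum_l\mathbf EH(\nu_l)=\log\operatorname{vol}Q$,
$$\sum_l\mathbf E\,d(\nu_l)=\mathbf E\langle\xi,Y\rangle-n-\log\operatorname{vol}Q+nH(W)\le2\varepsilon_0n.$$
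The determinant of $\operatorname{Cov}Q$ is the product of the residual variances in the successive linear regressions. The $l$th of these is at least $\mathbf E\operatorname{Var}\nu_l$. By Jensen's inequality, $n\log(L_Q/L_*)\ge\sum_l\mathbf E\,\mathcal G(\nu_l)$. With $\varepsilon_0=d_0/4$, (5.2) gives $\log(L_Q/L_*)\ge\mathcal G(W)/4$. ∎

*Proof of (c).* We may assume $\alpha<1$. Fix $\alpha'\in(\alpha_p,\alpha)$.

**The one-dimensional model.** For $\eta\in(0,1)$, let $\zeta$ be the sum of a random sign and an independent $N(0,\eta^2)$ variable. Its logarithmic Laplace transform is $\varphi(\theta)=\log\cosh\theta+\eta^2\theta^2/2$. The Legendre transform $f$ of $\varphi$ is even, smooth and not quadratic, and
$$f''(0)=(1+\eta^2)^{-1}\le f''\le\eta^{-2}.$$
For $\beta>0$, let $W$ have density proportional to $e^{-\beta f}$. Put $\tau=\mathbf Ef(W)$ and $v^2=\mathbf E(\beta f'(W))^2=\beta\,\mathbf Ef''(W)$. Integration by parts gives
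$$\tau+\mathbf E\varphi(f'(W))=\mathbf E[Wf'(W)]=1/\beta.\tag{5.3}$$

Let $\mu_x$ be the exponential tilt of the law of $\zeta$ with parameter $f'(x)$. It has mean $x$, and it is the law of a biased sign plus an independent $N(\eta^2f'(x),\eta^2)$ variable. Let $\zeta'$ have conditional law $\mu_W$ given $W$. Since $\eta^2|f'(x)|\le|x|$,
$$m:=\|\zeta'\|_{L^p}\le1+\eta\|Z_1\|_{L^p}+\|W\|_{L^p}.$$
As $\beta\to\infty$, Laplace's method gives $\beta\tau\to1/2$, $v^2/\beta\to(1+\eta^2)^{-1}$ and $\|W\|_{L^p}\to0$. We may therefore fix a small $\eta$ and then a large $\beta$ such that
$$2\tau v^2m^2\alpha_p<\alpha'.\tag{5.4}$$

Take $t$ and $\varepsilon_0$ from Lemma 5.2 for this $W$. Below, $\varepsilon>0$ is small, and the constants in $O(\varepsilon)$ depend only on the parameters already fixed.

Hadamard matrices exist in all orders $2^a12^b$, and the ratios of consecutive numbers of this form tend to one. Choose such an order $J\sim\tau n/(\alpha'\Lambda)$, and put $k=\lfloor n/J\rfloor\sim\alpha'\Lambda/\tau$. The assumption on $N$ gives
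$$\Lambda\sim\log N,\qquad\log n=o(k),\qquad(n-Jk)\log n=o(n).\tag{5.5}$$

**A polytope in $\mathbb R^k$.** Take $M=\lceil e^{(\tau+2\varepsilon)k}\rceil$ independent vectors $\zeta^{(i)}\in\mathbb R^k$ with independent coordinates distributed as $\zeta$. Let $S$ consist of those in the shell
$$\Sigma=\big\{z:\ \big|\|z\|_p/(mk^{1/p})-1\big|\le\varepsilon\big\},$$
and put $F=\operatorname{conv}(\pm S)$. We claim that, with probability tending to one,
$$\log\operatorname{vol}F\ge k(H(W)-2\varepsilon).\tag{5.6}$$

The argument follows Dyer, Füredi and McDiarmid [DFM]. For $x\in\mathbb R^k$, write $\mu_x=\bigotimes_l\mu_{x_l}$. Its coordinates have variance at least $\eta^2$ and bounded fourth central moments. A centred variable $U$ satisfies $\mathbf P(U\ge0)\ge(\mathbf EU^2)^2/(4\mathbf EU^4)$. Hence every closed half-space containing $x$ has $\mu_x$-measure at least some $c_\eta>0$.

Let $T$ be the set of $x$ at which the joint density of $k$ independent copies $W_1,\dots,W_k$ of $W$ is at most $e^{-k(H(W)-\varepsilon)}$, and for which
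$$\mu_x\Big(z\in\Sigma:\ \frac{d\mu_x}{d\mu_0}(z)\le e^{(\tau+\varepsilon)k}\Big)\ge1-\frac{c_\eta}2.$$
We have $\mathbf E[f'(W)\zeta'-\varphi(f'(W))]=\tau$. The law of large numbers for copies of $(W,\zeta')$ therefore shows that $(W_1,\dots,W_k)\in T$ with probability tending to one. So $\operatorname{vol}T\ge e^{k(H(W)-2\varepsilon)}$.

Every closed half-space $\Pi$ meeting $T$ satisfies $\mu_0(\Pi\cap\Sigma)\ge\rho:=c_\eta e^{-(\tau+\varepsilon)k}/2$. The sets $\Pi\cap\Sigma$ have VC dimension at most $k+1$. By the $\varepsilon$-net theorem [BEHW], the sample meets all those of measure at least $\rho$, except with probability $2(2eM)^{k+1}2^{-\rho M/2}=o(1)$. In that case $T\subset F$ by separation, which proves (5.6).

Next, let $Y^{(1)},\dots,Y^{(J)}\in\mathbb R^k$ have independent coordinates distributed as $\beta f'(W)$, independently of the sample. Put
$$\Xi=\max\Big(k,\max_jh_F(Y^{(j)})\Big),\qquad\Phi=\max_j\sum_l\varphi(Y^{(j)}_l/\beta).$$
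Then $e^{\Xi/\beta}\le e^{k/\beta}+\sum_{i,j}2\cosh(\langle\zeta^{(i)},Y^{(j)}\rangle/\beta)$. Average over the $\zeta^{(i)}$. Jensen's inequality and (5.3) give
$$\mathbf E_\zeta\Xi\le\beta\log\big(e^{k/\beta}+2MJe^\Phi\big)\le k+2\beta\varepsilon k+\beta\log(5J)+\beta\big(\Phi-k\,\mathbf E\varphi(f'(W))\big)_+.$$
The variable $\varphi(f'(W))$ is subexponential and $\log J=o(k)$. By Bernstein's inequality, the last term has mean $o(k)$. By Markov's inequality, we can thus fix a realization of $S$ satisfying (5.6) and
$$\mathbf E_Y\Xi\le(1+6\beta\varepsilon)k.\tag{5.7}$$

**Placing the polytope on the sphere.** Let $s_1,\dots,s_J\in\{-1,1\}^J$ be the rows of a Hadamard matrix. We define target points on $\partial K$ of two kinds:

- the radial projections of $(s_j\otimes z,0)\in\mathbb R^{Jk}\times\mathbb R^{n-Jk}$, for $j\le J$ and $z\in S$;
- the points $Rn^{1/p}e_i$, for $i>Jk$.

Since $\|s_j\otimes z\|_p=J^{1/p}\|z\|_p$, the radial projection multiplies by $(1+O(\varepsilon))R/m$. The number of targets is at most
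$$JM+n=N^{\alpha'(1+2\varepsilon/\tau)+o(1)}.\tag{5.8}$$
We take $\varepsilon$ so small that $\alpha'(1+2\varepsilon/\tau)<\alpha$.

Work in the orthonormal basis formed by the vectors $J^{-1/2}s_j\otimes e_l$ and the $e_i$ with $i>Jk$, and put $\lambda=m\sqrt J/R$. Let $P$ be the convex hull of a copy of the dilate $JF$ in each of the $J$ blocks and of the points $\pm m\sqrt Jn^{1/p}e_i$, $i>Jk$. After multiplication by $\lambda$, the symmetric convex hull of the targets lies between $(1-O(\varepsilon))P$ and $(1+O(\varepsilon))P$. By (5.5) and (5.6),
$$\operatorname{vol}P=\frac{(k!\,J^k\operatorname{vol}F)^J\,(2m\sqrt Jn^{1/p})^{n-Jk}}{n!}\ge e^{n(H(W)-3\varepsilon)}.\tag{5.9}$$

Assign one sample point to each target, and require it to lie within distance $e^{-n^2}$ of that target. The symmetric body $P$ has diameter polynomial in $n$, so (5.9) shows that its inradius is at least $n^{-Cn}$. The two inclusions above therefore persist for the sample points.

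For $x\in\partial K$ and $u\le1/4$, the set $(1-u)x+uK$ has relative volume $u^n$ in $K$ and projects radially into $x+4uK$. Hence each requirement has probability at least $e^{-2n^3}$.

**The remaining points.** Let $Y$ be as in Lemma 5.2, in our new basis. Put $\Xi'=\lambda\max_i|\langle X_i,Y\rangle|$, the maximum being over the unassigned points. Given $Y$, (3.7) and a union bound yield
$$\mathbf E_X\big(\Xi'-\lambda\sigma_n|Y|\sqrt{2\log(2N)}\big)_+\le2\lambda\sigma_n|Y|.$$
The right side has mean $O(n/\sqrt\Lambda)=o(n)$. Moreover, by (5.4) and (5.5),
$$\frac{\lambda\sigma_n|Y|\sqrt{2\log(2N)}}n\longrightarrow\Big(\frac{2\tau v^2m^2\alpha_p}{\alpha'}\Big)^{1/2}<1\qquad\text{in }L^1.$$
So $\mathbf E_Y(\Xi'-n)_+=o(n)$ with probability at least $1/2$ over the unassigned points.

**Completion of the proof.** Suppose that this event occurs and that all requirements on the assigned points are met. The last $n-Jk$ coordinates contribute at most $m\sqrt Jn^{1/p}\,\mathbf E\|Y\|_\infty$ to $\mathbf Eh_P(Y)$, which is $o(n)$ because $p>2$. Together with (5.7) and (5.9), this gives
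$$\mathbf E_Yh_{\lambda K_N}(Y)\le(1+O(\varepsilon))n,\qquad\log\operatorname{vol}(\lambda K_N)\ge n(H(W)-O(\varepsilon)).$$
For small $\varepsilon$, Lemma 5.2 shows that $L_{K_N}>t$. By independence and (5.8),
$$\mathbf P(L_{K_N}>t)\ge\tfrac12\exp\big(-2n^3(JM+n)\big)\ge\exp(-N^\alpha).$$
This completes the proof of Theorem 2.1. ∎

## References

[A] D. Alonso-Gutiérrez. On the isotropy constant of random convex sets. *Proc. Amer. Math. Soc.* 136 (2008).

[BEHW] A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36 (1989).

[BC] S. Brazitikos and G. Chasapis. Sharp estimates for the Cramér transform of log-concave measures and geometric applications. arXiv:2405.07253.

[BM] S. Brazitikos and E. Milman. Thin-shell implies small-ball deviation via Gaussian tilts. arXiv:2608.20816.

[C] L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214 (2000).

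[CK] Y. Chen and B. Klartag. Digesting the proof of the sharp thin-shell inequality. arXiv:2607.23307.

[DGT] N. Dafnis, A. Giannopoulos and A. Tsolomitis. Asymptotic shape of a random polytope in a convex body. *J. Funct. Anal.* 257 (2009).

[DFM] M. Dyer, Z. Füredi and C. McDiarmid. Volumes spanned by random points in the hypercube. *Random Structures Algorithms* 3 (1992).

[EK] R. Eldan and B. Klartag. Dimensionality and the stability of the Brunn–Minkowski inequality. *Ann. Sc. Norm. Super. Pisa* 13 (2014).

[G] E. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR-Sb.* 64 (1989).

[HPT] J. Hörrmann, J. Prochno and C. Thäle. On the isotropic constant of random polytopes with vertices on an $\ell_p$-sphere. arXiv:1605.09160.

[KK] B. Klartag and G. Kozma. On the hyperplane conjecture for random convex sets. *Israel J. Math.* 170 (2009).

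[KL1] B. Klartag and J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.* 35 (2025).

[KL2] B. Klartag and J. Lehec. Thin-shell bounds via parallel coupling. arXiv:2507.15495.

[KM] B. Klartag and E. Milman. Centroid bodies and the logarithmic Laplace transform: a unified approach. *J. Funct. Anal.* 262 (2012).

[PT] M. Pafis and N. Tziotziou. On the deterministic interior body of random polytopes. arXiv:2508.15261.

[PP1] G. Paouris and P. Pivovarov. Small-ball probabilities for the volume of random convex sets. *Discrete Comput. Geom.* 49 (2013).

[PP2] G. Paouris and P. Pivovarov. Randomized isoperimetric inequalities. arXiv:1607.00519.

[PTT] J. Prochno, C. Thäle and N. Turchi. The isotropic constant of random polytopes with vertices on convex surfaces. arXiv:1807.02396.

[RS] C. A. Rogers and G. C. Shephard. Some extremal problems for convex bodies. *Mathematika* 5 (1958).

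[RZ] C. A. Rogers and C. Zong. Covering convex bodies by translates of convex bodies. *Mathematika* 44 (1997).

[R] T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* 48 (2014).

[SZ] G. Schechtman and J. Zinn. On the volume of the intersection of two $L_p^n$ balls. *Proc. Amer. Math. Soc.* 110 (1990).

[T] M. Talagrand. The supremum of some canonical processes. *Amer. J. Math.* 116 (1994).
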